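# Optimal Approximation Ratios for Monotone Strongly DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadeghi and Fazel showed that a monotone, $L$-smooth, $\mu$-strongly DR-submodular function with curvature $c$ can be maximized over a convex set to within a factor $1-\frac ce$ in $\lceil\kappa\rceil$ iterations, where $\kappa=L/\mu$. We study the best ratio $\alpha^*(c,\kappa)$ attainable with polynomially many value and gradient queries. For $\kappa\le\frac73$ we determine it exactly, and for large $\kappa$ we determine its excess over $1-\frac ce$, including the leading constant:
$$\alpha^*(c,\kappa)=1-\frac{c(\kappa-2)_+}{4\kappa-2c}\quad(\kappa\le\tfrac73),\qquad \alpha^*(c,\kappa)=1-\frac ce+(1+o(1))\frac ce\sqrt{\frac{e+2-c}{\kappa}}\quad(\kappa\to\infty).$$
For every $\kappa$, we determine the loss $1-\alpha^*$ to within a factor $4/e$. Our algorithms are deterministic. At any fixed accuracy they use $O(\kappa)$ gradients and projections, regardless of the dimension. The hardness results hold for randomized algorithms under a single budget constraint.

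## 1 Introduction

A set function is submodular if the marginal value of an item can only fall as the set grows. The continuous version of this Diminishing Returns (DR) property asks that no partial derivative increase when the coordinates increase. Such functions are called DR-submodular. They are concave along non-negative directions but need not be concave, so one looks for approximate maximizers.

For monotone objectives under a convex constraint, the Frank-Wolfe variant of Bian et al. (2017) approaches the ratio $1-\frac1e$, and projected gradient ascent approaches $\frac12$ (Hassani et al., 2017). For curvature $c$, the optimal ratio is $1-\frac ce$. Sviridenko et al. (2017) proved this for set functions, and Pedramfar and Aggarwal (2026) treat continuous functions with gradient queries.

Some objectives, such as those arising from stability numbers of graphs and from mean-field inference, have returns that diminish at a rate of at least $\mu>0$. Sadeghi and Fazel (2021) call them *strongly* DR-submodular. In the monotone $L$-smooth case, their SDRFW algorithm reaches $1-\frac ce$ in $\lceil\kappa\rceil$ iterations, where $\kappa=L/\mu$. They describe this ratio as optimal, on the basis of hardness results for $\mu=0$. Those results place no bound on $\kappa$. We ask what the optimal ratio is when $\kappa$ is given.

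### 1.1 Contributions

- In Section 3, we obtain the ratio $1-\frac{c(\kappa-2)_+}{4\kappa-2c}$ for $\kappa\le\frac73$ and the ratio $1-\frac{c(\kappa-2)}{e(\kappa-1)+4-2c}$ for larger $\kappa$, up to an arbitrarily small error. Both exceed $1-\frac ce$.
- In Section 4, we obtain $1-\frac ce+(1-o(1))\frac ce\sqrt{(e+2-c)/\kappa}$. Any fixed fraction less than one of this gain costs $O(\kappa)$ gradients and projections, the same order as SDRFW.
- In Section 5, we prove that the ratio for $\kappa\le\frac73$ and the constant $\frac ce\sqrt{e+2-c}$ are both optimal.

The proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\preceq$, $\vee$ and $\wedge$ for the entry-wise order, maximum and minimum, and set $x_+=x\vee0$ and $x_-=(-x)_+$. Products, quotients and square roots of vectors are entry-wise, and a scalar added to a vector is added to every entry. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

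**The problem.** Let $\mathcal X=\{x\in\mathbb R^n:0\preceq x\preceq u\}$ with $u\succ0$, and let $\mathcal K\subseteq\mathcal X$ be non-empty, closed and convex. The objective $f:\mathcal X\to\mathbb R$ is continuously differentiable and monotone, with $f(0)=0$. We let $x^*$ maximize $f$ over $\mathcal K$.

As is customary, all assumptions on $f$ hold on the box $\mathcal X$, and values and gradients may be queried there. Sadeghi and Fazel state their assumptions on $\mathcal K$, but their proof also applies them outside $\mathcal K$.

**DR-submodular functions.** A function $h$ is DR-submodular if $x\preceq y$ implies $\nabla h(x)\succeq\nabla h(y)$. Integrating along the segment gives
$$\langle\nabla h(y),y-x\rangle\le h(y)-h(x)\le\langle\nabla h(x),y-x\rangle\qquad(x\preceq y).\tag{1}$$
We assume that $f$ is $\mu$-strongly DR-submodular for some $\mu>0$, meaning that $f+\frac\mu2\|\cdot\|^2$ is DR-submodular.

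**Smoothness and curvature.** We assume that $f$ is $L$-smooth, meaning that $f+\frac L2\|\cdot\|^2$ is convex. We also assume curvature at most $c\in(0,1]$, meaning that $\nabla f(u)\succeq(1-c)\nabla f(0)$. The parameters $\mu,L,c$ are known. We let $\alpha^*(c,\kappa)$ be the supremum of the ratios that can be guaranteed in expectation, on all instances with $L/\mu=\kappa$, using $\mathrm{poly}(n)$ queries.

**A decomposition.** Sviridenko et al. (2017), Feldman (2021) and SDRFW split off a linear part of the objective. We also split off a quadratic, which gives a "submodular plus concave" objective in the sense of Mitra et al. (2021). Set
$$M=L-\mu,\qquad b=\nabla f(u)+\mu u,\qquad h(x)=f(x)-\langle b,x\rangle+\tfrac\mu2\|x\|^2.$$
Then
$$f(y)-f(x)=h(y)-h(x)+\langle b,y-x\rangle-\tfrac\mu2\|y\|^2+\tfrac\mu2\|x\|^2.\tag{2}$$

**Lemma 1.** *The function $h$ is monotone and DR-submodular, with $h(0)=0$. For all $x,y\in\mathcal X$:*

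*(i) $h(x)+\mu(1-\frac c2)\|x\|^2\le cf(x)$.*

*(ii) $\nabla h(x)-\nabla h(y)=N(y-x)$ for some symmetric, entry-wise non-negative matrix $N$ with $\|N\|\le M$.*

*(iii) If $\delta>0$ and $0=z_0\preceq z_1\preceq\dots\preceq z_J$ lie in $\mathcal X$, then*
$$(1+\delta)^J\big(h(y)-h(z_J)\big)\le h(y)+\sum_{k=1}^J(1+\delta)^{k-1}\big\langle\nabla h(z_k),\ \delta(y-z_k)_+-(z_k-z_{k-1})\big\rangle.$$

By (ii), $\nabla h$ is $M$-Lipschitz. Hence $f$ is concave when $M\le\mu$, that is, when $\kappa\le2$.

**Extragradient steps.** Both algorithms use the following standard estimate (Nemirovski, 2004; Rakhlin and Sridharan, 2013).

**Lemma 2.** *Let $\mathcal C$ be a closed convex subset of a Euclidean space. Set $s_1=0$, $x_r=\mathrm{Proj}_{\mathcal C}(s_r+\sigma\hat F_r)$ and $s_{r+1}=\mathrm{Proj}_{\mathcal C}(s_r+\sigma F_r)$. Suppose that $\|F_r-\hat F_r\|\le\Lambda\|x_r-s_r\|+E_r$ and $0<\sigma\le\frac1{2\Lambda}$. Then, for every $y\in\mathcal C$,*
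$$\frac1T\sum_{r=1}^T\langle F_r,y-x_r\rangle\le\frac{\|y\|^2}{2\sigma T}+\frac\sigma T\sum_{r=1}^TE_r^2.$$

## 3 Strongly DR-submodular Extragradient (SDREG) algorithm

As in Pedramfar and Aggarwal (2024), we look for a computable vector field that bounds the approximation gap linearly. We build it from inequalities of the form
$$(\beta+B)\big(h(y)-h(x)\big)\le h(y)+\tfrac{BM}2\|y-x\|^2+\langle G(x),y-x\rangle\qquad\forall x,y\in\mathcal X.\tag{3}$$

**Lemma 3.** *Let $M>0$. Inequality (3) holds for each of the following choices.*

*(a) For any integer $J\ge1$: $\ \beta=(1+\frac1J)^J$, $B=0$ and $G(x)=\frac1J\sum_{k=1}^J(1+\frac1J)^{k-1}\nabla h(\frac kJx)$.*

*(b) $\beta=4$, $B=17$ and, with $\gamma=\nabla h(x)$ and $w=x\wedge\frac{4\gamma}{3M}$,*
$$G(x)=14\gamma+6\nabla h(x-\tfrac w3)-\tfrac M2w-\sqrt{Mw(\gamma-\tfrac34Mw)}.$$

Part (a) is a discrete form of the known non-oblivious gradient (Filmus and Ward, 2014; Mitra et al., 2021; Zhang et al., 2022). Part (b) is new, and its constant $4$ gives the exact ratio.

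For $2<\kappa\le\frac73$ we use (b). For $\kappa>\frac73$ we use (a) with $J=\lceil2/\varepsilon\rceil$. Define
$$\rho_\beta=\frac{\kappa-2}{\beta(\kappa-1)+4-2c},\qquad\omega_1=\frac{\rho_\beta(2-c)}{\kappa-1},\qquad\omega_2=\omega_1+\frac1{\kappa-1},$$
$$F(x)=b+\rho_\beta G(x)+\omega_1\nabla h(0)+(\omega_2-\rho_\beta B)\nabla h(x)-\omega_2Mx.$$
For $\kappa\le2$ we take $F=\nabla f$. Let $F^\circ$ be $F$ with the square root in (b) omitted, so that $F^\circ=F$ in the other two cases.

> **Algorithm 1 (SDREG).** Set $s_1=0$. For $r=1,\dots,T$:
> 1. Set $x_r=\mathrm{Proj}_{\mathcal K}(s_r+\sigma F^\circ(s_r))$.
> 2. Set $s_{r+1}=\mathrm{Proj}_{\mathcal K}(s_r+\sigma F(x_r))$.
>
> Output the point $x_r$ of largest value.

**Theorem 1.** *Let $\varepsilon\in(0,1)$. For suitable $\sigma$ and $T$, Algorithm 1 uses $O(\kappa/\varepsilon^2)$ queries and projections and returns $x\in\mathcal K$ with $f(x)\ge(1-c\rho-c\varepsilon)f(x^*)$, where*
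$$\rho=\frac{(\kappa-2)_+}{4\kappa-2c}\quad\text{if }\kappa\le\tfrac73,\qquad\rho=\frac{\kappa-2}{e(\kappa-1)+4-2c}\quad\text{if }\kappa>\tfrac73.$$

The guarantee of SDRFW corresponds to $\rho=\frac1e$, which is always larger. For example, at $c=1$ and $\kappa=\frac73$ the ratio rises from $1-\frac1e$ to $\frac{21}{22}$.

The proof of Sadeghi and Fazel in fact gives $\rho=(1-1/\lceil\kappa\rceil)^{\lceil\kappa\rceil}$. For large $\kappa$, both that bound and Theorem 1 gain only $O(c/\kappa)$ over $1-\frac ce$. The next section obtains the optimal gain.

## 4 Curved-Path Extragradient (CPEG) algorithm

Lemma 1(iii) involves only $(y-z_k)_+$ rather than $y$. The steps of the path can therefore be shortened, and the path can last for a time $1+\theta$. This idea comes from the measured continuous greedy algorithm of Feldman et al. (2011), where the extra time depends on the density of the constraint polytope.

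We have no assumption of that kind, so we choose the shortening of each coordinate from the gradient. The savings then differ between coordinates. A short opening phase evens them out, at a cost controlled by smoothness.

**Parameters.** Fix $\eta\in(0,\frac1{100}]$ and let $\kappa$ be sufficiently large in terms of $\eta$. Set
$$\theta=(1-12\eta)\sqrt{\tfrac{e+2-c}\kappa},\qquad\bar p=5\theta,\qquad\lambda=(1+22\eta)\theta^2M,\qquad R=\tfrac{2\theta M}{\eta^2},$$
$$J=\lceil\tfrac1{\eta\theta}\rceil,\quad\delta=\tfrac{1+\theta}J,\quad\delta'=(1-\bar p)\delta,\quad m=\lceil\tfrac1\delta\sqrt{\theta/\eta}\,\rceil,\quad\tau=m\delta,\quad K=J-2m.$$
The $J$ steps are indexed by $k=1-2m,\dots,K$, and those with $k\le0$ form the opening phase. Let
$$t_k=k\delta,\qquad W_k=(1+\delta)^{k+2m-1},\qquad W=(1+\delta)^J,$$
$$S=\delta\sum_{k\ge1}t_k,\qquad A=(1+\delta)\big(1-(1+\delta)^{-m}\big)^2.$$
As $\kappa\to\infty$ we have $W\to e$, $S\to\frac12$ and $A\sim\tau^2\sim\theta/\eta$, uniformly in $c$. Also $t_K=1+\theta-2\tau\le1$.

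**The path.** The algorithm works with tuples $\mathbf v=(x,v_1,\dots,v_K)\in\mathcal X^{K+1}$, under the inner product whose norm is $\|\mathbf v\|^2=\|x\|^2+\delta\sum_k\|v_k\|^2$. Define
$$\bar x=(1-K\delta')x+\delta'\sum_{k\ge1}v_k,\qquad V=\delta\sum_{k\ge1}\|v_k-x\|^2.$$
The point $\bar x$ is feasible whenever $\mathbf v\in\mathcal K^{K+1}$.

We construct the path backwards from $z_K=\bar x$, writing $\Gamma_k=W_k\nabla h(z_k)$ for all $k$. For $k=K,\dots,1$, set $x_k=x\wedge(z_k/t_k)$. Let $p_k$ be the entry-wise largest vector in $[0,\bar p]^n$ with $p_k^2\Gamma_k\preceq\lambda x_k$, and set
$$z_{k-1}=z_k-\delta'v_k-\delta(\bar p-t_kp_k)x.\tag{4}$$
Let $\lambda_k=p_k^2\Gamma_k/x_k$, with the value $\lambda$ in entries where $x_k$ vanishes. Thus
$$0\le\lambda_{k,i}\le\lambda,\qquad\lambda_kx_k=p_k^2\Gamma_k,\qquad\lambda_{k,i}=\lambda\ \text{ whenever }p_{k,i}<\bar p.\tag{5}$$
For the opening phase, put $\xi=(\theta-\delta\sum_{k\ge1}t_kp_k)/A$ and
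$$z_k-z_{k-1}=\begin{cases}\delta(1-\xi/W_k)x,&-2m<k\le-m,\\ \delta(1+\xi/W_k)x,&-m<k\le0.\end{cases}\tag{6}$$

**Lemma 4.** *The path satisfies $0=z_{-2m}\preceq\dots\preceq z_K=\bar x$. For every $y\in\mathcal X$,*
$$W\big(h(y)-h(\bar x)\big)\le h(y)+\lambda S\|y-x\|^2+\frac{\lambda V}{\eta^2\theta}+\langle G,y-x\rangle+\delta'\sum_{k\ge1}\langle\Gamma_k,y-v_k\rangle,$$
*where*
$$G=\delta\sum_{k\le0}\Gamma_k+\bar p\,\delta\sum_{k\ge1}\Gamma_k+2\delta\sum_{k\ge1}t_k(\lambda_kx-p_k\Gamma_k).$$

**The algorithm.** Define $\mathbf F(\mathbf v)=(F_0,\dots,F_K)$ by
$$F_0=\frac{G-2\lambda Sx}W+(1-K\delta')b+R\delta\sum_{k\ge1}(v_k-x),\qquad F_k=(1-\bar p)\Big(\frac{\Gamma_k}W+b\Big)-R(v_k-x).$$
Define $\mathbf F^\circ$ in the same way, but with every entry of every $p_k$ equal to $\bar p$ and with the last sum in $G$ omitted. For $k\ge1$, the block $F_k^\circ$ depends only on $x,v_1,\dots,v_k$. Updating the blocks in order therefore permits a step size of order $1/R$, which is much larger than $1/L$.

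> **Algorithm 2 (CPEG).** Set $\mathbf s=(s_0,\dots,s_K)=0$. Let $\sigma=c_1/R$, for a small absolute constant $c_1$, and $T=\lceil2/(\eta\sigma\mu)\rceil$. Repeat $T$ times:
> 1. Set $x=\mathrm{Proj}_{\mathcal K}(s_0+\sigma F_0^\circ(\mathbf s))$.
> 2. For $k=1,\dots,K$, set $v_k=\mathrm{Proj}_{\mathcal K}\big(s_k+\sigma F_k^\circ(x,v_1,\dots,v_{k-1},s_k)\big)$.
> 3. Record $\bar x$ and compute $\mathbf F(\mathbf v)$. For $k=0,\dots,K$, replace $s_k$ by $\mathrm{Proj}_{\mathcal K}(s_k+\sigma F_k)$.
>
> Output the recorded point of largest value.

**Theorem 2.** *For every $\eta\in(0,\frac1{100}]$ there is $\kappa_0(\eta)$ such that the following holds for all $\kappa\ge\kappa_0(\eta)$ and $c\in(0,1]$. Algorithm 2 uses $O(\kappa/\eta^4)$ queries and projections and returns $\bar x\in\mathcal K$ with*
$$f(\bar x)\ge\Big(1-\frac ce+(1-17\eta)\,\frac ce\sqrt{\frac{e+2-c}\kappa}\Big)f(x^*).$$

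For fixed $\eta$, the cost has the same order as that of SDRFW, though with a larger constant. It depends neither on $n$ nor on the diameter of $\mathcal K$.

## 5 Optimality of the approximation ratios

We use the symmetry gap method of Vondrák (2013), with the product function familiar from welfare maximization (Mirrokni et al., 2008). The additional task is to preserve $\kappa$ and $c$.

**Theorem 3.** *Fix $\kappa>1$, $c\in(0,1]$, $\varepsilon>0$ and an integer $m\ge2$, and set*
$$\rho^{(m)}=\frac{(\kappa-1)(1-\frac1m)^m-\frac{(m-1)^2}{2m}}{\kappa-1+(1-\frac c2)(m-1)}.$$
*Let $n$ be a multiple of $m$, $\mathcal X=[0,1]^n$ and $\mathcal K=\{x\in\mathcal X:\mathbf 1^Tx\le n/m\}$. Any randomized algorithm with expected ratio at least $1-c\rho^{(m)}+\varepsilon$ on all objectives with these parameters needs $e^{\Omega(n)}$ queries.*

For $m=2$, we get $\rho^{(2)}=\frac{\kappa-2}{4\kappa-2c}$. For $m=\lceil\sqrt{\kappa/(e+2-c)}\,\rceil$ and large $\kappa$, we get
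$$\rho^{(m)}=\frac1e\Big(1-\frac1{2m}-\frac{(e+2-c)m}{2\kappa}\Big)+O\Big(\frac1\kappa\Big)=\frac1e\Big(1-\sqrt{\frac{e+2-c}\kappa}\Big)+O\Big(\frac1\kappa\Big).$$
Together with Theorems 1 and 2, this proves the following.

**Corollary 1.** *Let $c\in(0,1]$.*

*(i) For $1\le\kappa\le\frac73$, $\ \alpha^*(c,\kappa)=1-\dfrac{c(\kappa-2)_+}{4\kappa-2c}$.*

*(ii) For all $\kappa\ge2$, $\ \dfrac{c(\kappa-2)}{4(\kappa-1)+4-2c}\le1-\alpha^*(c,\kappa)\le\dfrac{c(\kappa-2)}{e(\kappa-1)+4-2c}$.*

*(iii) As $\kappa\to\infty$, uniformly in $c$, $\ \alpha^*(c,\kappa)=1-\dfrac ce+(1+o(1))\dfrac ce\sqrt{\dfrac{e+2-c}\kappa}$.*

In particular, ratios arbitrarily close to one are attainable if and only if $\kappa\le2$.

## 6 Conclusion and future work

The condition number of a strongly DR-submodular function governs the attainable approximation ratio as well as the running time. We found the optimal ratio exactly for $\kappa\le\frac73$ and to first order as $\kappa\to\infty$.

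The exact value for $\kappa>\frac73$ remains open. The endpoint $\frac73$ comes from the constant $B=17$ in Lemma 3(b), and a smaller constant would extend the interval. We have not optimized $\kappa_0(\eta)$, and we do not claim that $O(\kappa)$ queries are necessary.

## Appendix: Missing proofs

### Proof of Lemma 1

By construction, $h$ is DR-submodular, $h(0)=0$ and $\nabla h(u)=0$. Hence $\nabla h\succeq0$ on $\mathcal X$.

(i) The curvature bound gives $\nabla h(0)+\mu u=\nabla f(0)-\nabla f(u)\preceq c(\nabla h(0)+b)$. Take the inner product with $x$, and use $\langle\nabla h(0),x\rangle\ge h(x)$ and $\langle u,x\rangle\ge\|x\|^2$. This gives $c\langle b,x\rangle\ge(1-c)h(x)+\mu\|x\|^2$, which is equivalent to (i).

(ii) The function $h+\frac M2\|\cdot\|^2$ is convex. If $h$ is twice continuously differentiable, then $N=-\nabla^2h$ is entry-wise non-negative, so $|v^TNv|\le|v|^TN|v|\le M\|v\|^2$ for every $v$. Averaging $N$ along the segment proves the claim. For general $h$ and interior $x,y$, apply this to mollifications of $h$ and pass to a limit, using that the admissible matrices form a compact set. A second limit handles boundary points.

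(iii) Let $D_k=h(y)-h(z_k)$. Monotonicity and (1) give
$$D_k\le h(y\vee z_k)-h(z_k)\le\langle\nabla h(z_k),(y-z_k)_+\rangle,\qquad D_k-D_{k-1}\le-\langle\nabla h(z_k),z_k-z_{k-1}\rangle.$$
Add $\delta$ times the first inequality to the second, multiply by $(1+\delta)^{k-1}$, and sum over $k$. ∎

### Proof of Lemma 2

The optimality conditions of the two projections and Young's inequality give
$$\begin{aligned}
2\sigma\langle F_r,y-s_{r+1}\rangle&\le\|y-s_r\|^2-\|y-s_{r+1}\|^2-\|s_{r+1}-s_r\|^2,\\
2\sigma\langle\hat F_r,s_{r+1}-x_r\rangle&\le\|s_{r+1}-s_r\|^2-\|s_{r+1}-x_r\|^2-\|x_r-s_r\|^2,\\
2\sigma\langle F_r-\hat F_r,s_{r+1}-x_r\rangle&\le\|s_{r+1}-x_r\|^2+\|x_r-s_r\|^2+2\sigma^2E_r^2.
\end{aligned}$$
Add these and sum over $r$. ∎

### Proof of Lemma 3

Part (a) follows from Lemma 1(iii) with $\delta=1/J$ and $z_k=kx/J$, since $(y-z_k)_+\preceq y$.

For (b), divide $h$ by $M$, so that $M=1$. Put
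$$d=y-x,\qquad\alpha=\gamma-\nabla h(x\vee y),\qquad g=\nabla h(x\wedge y)-\gamma.$$
Then $0\preceq\alpha\preceq\gamma$, $g\succeq0$, $\|\alpha\|\le\|d_+\|$ and $\|g\|\le\|d_-\|$.

Let $\Delta_1=h(y)-h(x)-\langle\gamma,d\rangle$. Applying (1) along the routes $x\to x\vee y\to y$ and $x\to x\wedge y\to y$ gives
$$\Delta_1\le\langle\alpha,d_-\rangle,\qquad\Delta_1\le\langle g,d_+\rangle.\tag{7}$$
Consequently,
$$\|\alpha-d_-\|^2\le\|d\|^2-2\Delta_1,\qquad\|g-d_+\|^2\le\|d\|^2-2\Delta_1.\tag{8}$$
Applying (1) along $0\to x\wedge y\to x$ gives
$$h(x)\ge\langle\gamma,x\rangle+\langle g,x\wedge y\rangle.\tag{9}$$

Next let $z=x-w/3\in\mathcal X$ and $\Delta_2=h(y)-h(x)-\langle\nabla h(z),d\rangle$. Inequality (7) with $z$ in place of $x$ shows that
$$h(y)-h(z)-\langle\nabla h(z),y-z\rangle\le\|(y-z)_+\|\,\|(y-z)_-\|\le\tfrac14\|(y-z)_+\|^2+\|(y-z)_-\|^2.$$
Smoothness gives $h(x)\ge h(z)+\langle\nabla h(z),x-z\rangle-\frac1{18}\|w\|^2$. Combining the two and expanding $y-z=d+w/3$, we obtain
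$$6\Delta_2-3\|d\|^2\le\sum_i\psi_i,\qquad\psi_i=\begin{cases}\frac12(w_i-d_i)(w_i+3d_i),&d_i\ge-w_i/3,\\(w_i+d_i)(w_i+3d_i),&d_i\le-w_i/3.\end{cases}\tag{10}$$

Let $\chi=\frac w2+\sqrt{w(\gamma-\frac34w)}$. We claim that in each coordinate, with the index omitted,
$$2\alpha d_-+gd_++\psi-\tfrac92(\alpha-d_-)^2-(g-d_+)^2-\gamma x-g\,(x\wedge y)+\chi d\le0.\tag{11}$$
Summing (11) and using (7)–(10) gives $14\Delta_1+6\Delta_2\le h(x)+\frac{17}2\|d\|^2-\langle\chi,d\rangle$. Adding $h(y)-h(x)$ to both sides yields (b).

It remains to prove (11). Call its left side $Q$.

Suppose first that $w=0$, so $\chi=0$. If $d\ge0$, then $Q\le gd-(g-d)^2-\frac32d^2\le-\frac14d^2$. If $d<0$, then $x>0$, so $\gamma=\alpha=0$ and $Q\le3d^2-\frac92d^2\le0$.

If $w>0$, homogeneity lets us take $w=1$. Then $x\ge1$, $\gamma=\frac34+r^2$ and $\chi=\frac12+r$ for some $r\ge0$. Moreover, $r=0$ if $x>1$.

For $d\ge0$, we have $g(d-1)-(g-d)^2\le d(d-1)+\frac14(d-1)^2$. Hence
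$$Q\le d(d-1)+\tfrac14(d-1)^2+\tfrac12(1-d)(1+3d)-\tfrac34-r^2+(\tfrac12+r)d=-(\tfrac d2-r)^2\le0.$$

For $d=-v<0$, we have $v\le x$, so
$$Q\le2\alpha v-\tfrac92(\alpha-v)^2+\psi-(\tfrac34+r^2)\max(1,v)-(\tfrac12+r)v.\tag{12}$$
Put $t=v-1$. Since $v>1$ forces $\alpha\le\gamma=\frac34$, the following three cases are exhaustive.

*Case 1: $v\le\frac13$.* The first two terms of (12) sum to at most $\frac{20}9v^2\le v$, and $\psi\le\frac12-v$. Thus $Q\le-\frac14$.

*Case 2: $v>\frac13$ and $\alpha\le\frac34$.* Here (12) gives
$$Q\le1-3v(1-v)-\tfrac34\max(1,v)-\tfrac92(v-\tfrac34)_+^2.$$
For $v\le\frac34$, the right side is at most $\frac14-\frac9{16}<0$. For $v\ge\frac34$, it equals $-\frac1{32}-\frac34t_--\frac32t^2<0$.

*Case 3: $\frac13<v\le1$ and $\alpha>\frac34$.* The right side of (12) decreases in $r$, so we may lower $r$ until $\frac34+r^2=\alpha$. Write $r=\frac12+\nu$ and $\alpha=1+\zeta$. Then $\zeta=\nu(1+\nu)\ge-\frac14$, and $\nu^2\le4\zeta^2$ because $1+\nu\ge\frac12$. Using $t\le0$ and $3+\nu+2\nu^2\ge2$,
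$$\begin{aligned}Q&\le\nu^2+t(3+\nu+2\nu^2)+3t^2-\tfrac92(\zeta-t)^2\\&\le4\zeta^2+2t+3t^2-4(\zeta-t)^2=(2+8\zeta)t-t^2\le0.\qquad∎\end{aligned}$$

### Proof of Theorem 1

Suppose $\kappa>2$. Inequality (1) and the Lipschitz continuity of $\nabla h$ give
$$h(y)-h(x)\le\langle\nabla h(0),y-x\rangle+\tfrac M2\|x\|^2,\qquad h(y)-h(x)\le\langle\nabla h(x),y-x\rangle+\tfrac M2\|y-x\|^2.$$
We add these two inequalities and (3) with weights $\omega_1$, $\omega_2-\rho_\beta B$ and $\rho_\beta$.

The weights are non-negative. This is clear in case (a). In case (b) it amounts to $\rho_4\big(17(\kappa-1)-2+c\big)\le1$, which holds because the two factors are at most $\frac1{22}$ and $\frac{65}3$.

Since $\omega_1+\omega_2+\beta\rho_\beta=1$, the left sides sum to $h(y)-h(x)$. Now use (2), the identity
$$\|y-x\|^2=\|y\|^2-\|x\|^2-2\langle x,y-x\rangle,\tag{13}$$
and the relations $\omega_2M-\mu=\omega_1M=\mu\rho_\beta(2-c)$. The terms in $\|x\|^2$ cancel, and Lemma 1(i) gives
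$$\begin{aligned}f(y)-f(x)&\le\rho_\beta\big(h(y)+\mu(1-\tfrac c2)\|y\|^2\big)+\langle F(x),y-x\rangle\\&\le c\rho_\beta f(y)+\langle F(x),y-x\rangle.\end{aligned}$$
For $\kappa\le2$, concavity gives the same conclusion with $\rho_\beta$ replaced by $0$.

In all cases, $F^\circ$ is $\Lambda$-Lipschitz with $\Lambda=O(L)$. The error $E_r=\|F(x_r)-F^\circ(x_r)\|$ vanishes except in case (b), where
$$E_r^2\le M\langle x_r,\nabla h(x_r)\rangle\le Mh(x_r)\le Lcf(x^*).$$
Also $\mu\|x^*\|^2\le2cf(x^*)$ by Lemma 1(i). For $\sigma\le\frac1{2\Lambda}$, Lemma 2 therefore gives
$$f(x^*)-\max_rf(x_r)\le\Big(\rho_\beta+\frac1{\sigma\mu T}+\sigma L\Big)cf(x^*),$$
where the term $\sigma L$ is present only in case (b).

Take $\sigma=\min\{\frac1{2\Lambda},\frac\varepsilon{2L}\}$ in case (b) and $\sigma=\frac1{2\Lambda}$ otherwise, and take $T=\lceil2/(\sigma\mu\varepsilon)\rceil$. In case (a), $2\le\beta\le e$ and $e-\beta\le2/J$, so $\rho_\beta\le\rho_e+\varepsilon/4$. This proves the guarantee.

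Case (a) has $O(\kappa/\varepsilon)$ iterations with $O(1/\varepsilon)$ queries each. The other cases have $O(\kappa/\varepsilon^2)$ iterations with $O(1)$ queries each. ∎

### Proof of Lemma 4

**The path is well defined.** Consider any vectors $p_k\in[0,\bar p]^n$. We have $|\xi_i|\le2\theta/A\le3\eta$, so all increments in (4) and (6) are non-negative. Summing (4) gives $z_0=(2\tau-A\xi)x$. The increments (6) have the same sum, because
$$\delta\sum_{k=1-2m}^{-m}\big(W_k^{-1}-W_{k+m}^{-1}\big)=A.$$
Hence the path increases from $0$ to $\bar x$, and every query lies in $\mathcal X$.

For $k\ge1$, since $2\tau\ge7\theta$,
$$z_k=z_0+\sum_{j=1}^k\big(\delta(1-t_jp_j)x+\delta'(v_j-x)\big)\succeq t_kx-\delta\sum_{j=1}^k|v_j-x|.$$
By Cauchy-Schwarz, $t_k\|x-x_k\|\le\sqrt{t_kV}$. Also $t_kx_k\preceq z_k$, $W_k\le3$ and $\langle\nabla h(z_k),z_k\rangle\le h(z_k)\le h(\bar x)$. Therefore
$$t_k\|x-x_k\|^2\le V,\qquad t_k\langle\Gamma_k,x_k\rangle\le3h(\bar x).\tag{14}$$

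**Summing along the path.** Apply Lemma 1(iii). For $k\le0$ use $(y-z_k)_+\preceq y$. For $k\ge1$ use $(y-z_k)_+=y-y\wedge z_k\preceq y-t_k(y\wedge x_k)$. This gives
$$W\big(h(y)-h(\bar x)\big)\le h(y)+\Big\langle\delta\sum_{k\le0}\Gamma_k+\bar p\,\delta\sum_{k\ge1}\Gamma_k,\ y-x\Big\rangle+\delta'\sum_{k\ge1}\langle\Gamma_k,y-v_k\rangle+I_1+I_2,\tag{15}$$
where
$$I_1=\delta\sum_{k=1-2m}^{-m}\langle\nabla h(z_k)-\nabla h(z_{k+m}),\xi x\rangle,\qquad I_2=\delta\sum_{k\ge1}t_k\langle\Gamma_k,p_kx-y\wedge x_k\rangle.$$

**Bounding $I_1$.** Let $N$ be a matrix as in Lemma 1(ii). For $w\succeq0$, $q\succ0$ and $\omega>0$, we claim that
$$\langle Nw,(2\omega-q)w\rangle\le M\omega^2\sum_{i:\,q_i<4\omega}\frac{w_i^2}{q_i}.\tag{16}$$
By symmetry, the left side equals $\sum_{i,j}N_{ij}w_iw_j\big(2\omega-\frac{q_i+q_j}2\big)$. The last factor is non-positive if $q_i$ or $q_j$ is at least $4\omega$. It is always at most $2\omega-\sqrt{q_iq_j}\le\omega^2/\sqrt{q_iq_j}$. So (16) follows from $N_{ij}\ge0$ and $\|N\|\le M$.

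Fix an index $k$ in $I_1$. By (6), $z_{k+m}-z_k=\tau w$ with $(1-3\eta)x\preceq w\preceq(1+3\eta)x$. The gradient difference in $I_1$ is then $\tau Nw\succeq0$. Put
$$q_j=p_j+\eta\theta,\qquad\omega=\frac{1+3\eta}{1-3\eta}\Big(\frac1{2S}+\frac\eta2\Big)\theta.$$
For large $\kappa$ we have $\omega\le(1+7\eta)\theta$, so $4\omega\le\bar p$. Moreover,
$$A\xi x=\delta\sum_{j\ge1}t_j\Big(\frac\theta S+\eta\theta-q_j\Big)x\preceq\frac\delta{1+3\eta}\sum_{j\ge1}t_j(2\omega-q_j)w.$$
Apply (16) for each $j$ and sum over the $m$ values of $k$. For large $\kappa$,
$$(1+3\eta)M\omega^2\tau^2/A\le(1+19\eta)\theta^2M\le(1-2\eta)\lambda.$$
Hence
$$I_1\le(1-2\eta)\lambda\,\delta\sum_{j\ge1}t_j\sum_{i:\,p_{j,i}<\bar p}\frac{x_i^2}{q_{j,i}}\le(1-2\eta)\,\delta\sum_{j\ge1}t_j\sum_i\frac{\lambda_{j,i}x_i^2}{q_{j,i}},\tag{17}$$
where the last step uses (5).

**Bounding $I_2$.** Fix $k\ge1$ and one coordinate. Write $x,y,x',p,q,\Gamma,\lambda'$ for the entries of $x,y,x_k,p_k,q_k,\Gamma_k,\lambda_k$. We have
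$$\Gamma\min(y,x')+\lambda'y^2\ge2p\Gamma y.$$
For $y\le x'$, this follows from $2p\le1$. For $y>x'$, it follows from the AM-GM inequality and $\lambda'x'=p^2\Gamma$. Hence
$$\Gamma\big(px-\min(y,x')\big)\le\lambda(y-x)^2+2(\lambda'x-p\Gamma)(y-x)+\lambda'x^2-p\Gamma x.\tag{18}$$
We combine the last two terms with the corresponding term of (17). Use $\eta\theta\le q\le6\theta\le\eta$, the inequality $(1-\eta)x^2\le x'^2+(x-x')^2/\eta$, and $\lambda'x'^2/q=p^2\Gamma x'/q\le p\Gamma x$. These give
$$(1-2\eta)\frac{\lambda'x^2}q+\lambda'x^2-p\Gamma x\le(1-\eta)\frac{\lambda'x^2}q-p\Gamma x\le\frac\lambda{\eta^2\theta}(x-x')^2.$$
Multiply by $\delta t_k$ and sum over $k$ and the coordinates. By (14), (17) and (18),
$$I_1+I_2\le\lambda S\|y-x\|^2+2\delta\sum_{k\ge1}t_k\langle\lambda_kx-p_k\Gamma_k,y-x\rangle+\frac{\lambda V}{\eta^2\theta}.$$
Substituting into (15) proves the lemma. ∎

### Proof of Theorem 2

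All constants in $O(\cdot)$ below are absolute. Let $y=x^*$, $\mathbf y=(y,\dots,y)$ and $a=\lambda S/W$. As $\kappa\to\infty$,
$$\frac a\mu\to(1+22\eta)(1-12\eta)^2\Big(\frac12+\frac{1-c/2}e\Big).$$
The product of the first two factors lies in $[0.94,e^{-2\eta}]$. Thus, for large $\kappa$,
$$0.6\mu\le a\le(1-\eta)\frac\mu2+\frac{\mu(1-c/2)}W.\tag{19}$$

**A linear bound on the gap.** The terms of $\mathbf F$ containing $R$ contribute exactly $RV$ to $\langle\mathbf F(\mathbf v),\mathbf y-\mathbf v\rangle$. So Lemma 4, (2) and (13) give
$$f(y)-f(\bar x)\le\frac{h(y)}W+\big(a-\tfrac\mu2\big)\|y\|^2-a\|x\|^2+\tfrac\mu2\|\bar x\|^2+\Big(\frac\lambda{W\eta^2\theta}-R\Big)V+\langle\mathbf F(\mathbf v),\mathbf y-\mathbf v\rangle.$$
Since $\|\bar x-x\|^2\le V$, we have $\frac\mu2\|\bar x\|^2\le0.55\mu\|x\|^2+5.5\mu V$. For large $\kappa$, both $5.5\mu$ and $\lambda/(W\eta^2\theta)$ are at most $R/4$. Therefore
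$$f(y)-f(\bar x)\le\frac{h(y)}W+\big(a-\tfrac\mu2\big)\|y\|^2-\tfrac\mu{20}\|x\|^2-\tfrac R2V+\langle\mathbf F(\mathbf v),\mathbf y-\mathbf v\rangle.\tag{20}$$

**The predictions.** Let $z_k^\circ$ be the path with all $p_k$ equal to $\bar p$. It has the form
$$z_k^\circ=\alpha_kx+\delta'\sum_{1\le j\le k}v_j$$
for fixed scalars $\alpha_k\in[0,3\tau]$. Hence, for $k\ge1$, the block $F_k^\circ$ depends only on $x,v_1,\dots,v_k$ and is $O(\delta M+R)$-Lipschitz in $v_k$. The block $F_0^\circ$ is $O(\tau^2M+\theta M+\lambda+R)$-Lipschitz in $\mathbf v$, since the opening steps have total length $2\tau$. Both constants are $O(R)$. So the directions $\hat{\mathbf F}$ used in steps 1 and 2 of Algorithm 2 satisfy
$$\|\hat{\mathbf F}-\mathbf F^\circ(\mathbf v)\|\le O(R)\,\|\mathbf v-\mathbf s\|.\tag{21}$$

**The remaining error.** We bound $E=\|\mathbf F(\mathbf v)-\mathbf F^\circ(\mathbf v)\|$. Let $\Theta=\delta\sum_{k\ge1}t_k(\bar p-p_k)x$. By (4) and (6), $|z_k-z_k^\circ|\preceq\Theta$ for $k\ge1$, and $|z_k-z_k^\circ|\preceq\tau\Theta/A$ for $k\le0$. Since $\tau^2/A=O(1)$, the change of path contributes $O(M\|\Theta\|)$ to $E$.

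Where $p_{k,i}<\bar p$, (5) gives $x_{k,i}\le25\Gamma_{k,i}/M$. By (14),
$$t_k\sum_{i:\,p_{k,i}<\bar p}x_i^2\le2V+\frac{150\,h(\bar x)}M.$$
Convexity of the squared norm then gives $\|\Theta\|^2=O(\theta^2)\big(V+h(\bar x)/M\big)$.

For the last sum in $G$, we have $\|\lambda_kx\|\le\lambda\|x\|$ and $t_k\|p_k\Gamma_k\|^2\le\lambda t_k\langle\Gamma_k,x_k\rangle\le3\lambda h(\bar x)$. Altogether,
$$E^2=O\big(\theta^2M^2V+\theta^2Mh(\bar x)+\lambda^2\|x\|^2\big).$$
Recall that $\sigma=c_1\eta^2/(2\theta M)$ and $\lambda=O(\mu)$. Also $h(\bar x)\le cf(\bar x)\le cf(y)$, because $\bar x$ is feasible. For a small enough absolute constant $c_1$,
$$\sigma E^2\le\tfrac R2V+\tfrac\mu{20}\|x\|^2+\eta\theta\,cf(y).\tag{22}$$

**Conclusion.** Projection onto $\mathcal K^{K+1}$ acts block by block. By (21), Lemma 2 applies to Algorithm 2 when $c_1$ is small. Since $\|\mathbf y\|^2\le2\|y\|^2$, its first term is at most $\frac{\eta\mu}2\|y\|^2$. Average (20) over the iterations, and use (22), (19) and Lemma 1(i). The output satisfies
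$$f(y)-f(\bar x)\le\frac{h(y)+\mu(1-c/2)\|y\|^2}W+\eta\theta\,cf(y)\le\Big(\frac1W+\eta\theta\Big)cf(y).$$
Now $\ln W\ge(1+\theta)(1-\delta/2)\ge1+(1-\eta)\theta$. For large $\kappa$, this gives $\frac1W+\eta\theta\le\frac1e\big(1-(1-5\eta)\theta\big)$. The guarantee follows from $(1-5\eta)(1-12\eta)\ge1-17\eta$.

There are $T=O(\sqrt\kappa/\eta^3)$ iterations. Each uses $O(J)=O(\sqrt\kappa/\eta)$ queries and projections. ∎

### Proof of Theorem 3

**A function of $m$ variables.** Constants in this proof may depend on $m$, $\kappa$ and $c$. For $a\in[0,1]^m$, let $\bar a$ be the mean of its entries and $r=\|a-\bar a\mathbf 1\|$. Set
$$P(a)=1-\prod_{j=1}^m(1-a_j),\qquad Q(a)=1-(1-\bar a)^m.$$
Both functions have partial derivatives in $[0,1]$. Their negated Hessians are entry-wise non-negative, with row sums at most $m-1$. Their values and gradients agree when $r=0$, so $|P-Q|=O(r^2)$ and $\|\nabla(P-Q)\|=O(r)$.

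Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For small $\eta>0$, put $\chi(a)=\varphi(-\eta\ln r)$, with $\chi=0$ at $r=0$. Then $\chi$ vanishes for $r\le r_0:=e^{-2/\eta}$, and $\|\nabla\chi\|=O(\eta/r)$ and $\|\nabla^2\chi\|=O(\eta/r^2)$.

Consequently, the gradient and Hessian of $Q+\chi(P-Q)$ are within $O(\eta)$ of convex combinations of those of $P$ and $Q$. For a sufficiently large constant $C$, the function
$$H=Q+\chi(P-Q)+C\eta\big(2\bar a-\tfrac12\bar a^2\big)$$
is therefore monotone and DR-submodular, with $H(0)=0$. For some constant $C'$, its partial derivatives are at most $1+C'\eta$, and the row sums of $-\nabla^2H$ are at most $m-1+C'\eta$. For small $\eta$, we also have $H(1,0,\dots,0)\ge1$.

**The instance.** Partition the coordinates uniformly at random into $m$ groups of size $k=n/m$. Let $a_j(x)$ be the mean of $x$ over group $j$. Define
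$$\beta=\frac{\kappa-1}{m-1+C'\eta},\qquad\ell=\frac{1-c}c\big(1+\beta(1+C'\eta)\big),$$
$$f(x)=k\beta H(a(x))+\sum_{i=1}^n\Big((\ell+1)x_i-\frac{x_i^2}2\Big).$$
The matrix $-\nabla^2f-I$ is symmetric and entry-wise non-negative, with row sums at most $\kappa-1$. So $f$ is $1$-strongly DR-submodular and $\kappa$-smooth. Its partial derivatives lie in $[\ell,\ \ell+1+\beta(1+C'\eta)]$, so it is monotone with curvature at most $c$. The indicator vector of a group is feasible, which gives
$$f(x^*)\ge k\big(\beta+\ell+\tfrac12\big).\tag{23}$$

Call $x$ *balanced* if $a(x)$ has $r<r_0$. A feasible point has $\bar a\le1/m$ and $\|x\|^2\ge n\bar a^2$. Hence every feasible balanced point satisfies
$$f(x)\le k\Big(\beta\big(1-(1-\tfrac1m)^m\big)+\ell+1-\tfrac1{2m}+O(\eta)\Big).\tag{24}$$
As $\eta\to0$, the ratio of the right side of (24) to that of (23) tends to $1-c\rho^{(m)}$. Fix $\eta$ so that this ratio is less than $1-c\rho^{(m)}+\varepsilon/2$.

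**Indistinguishability.** Let $f_0$ be defined like $f$, with $\chi$ replaced by $0$. It does not depend on the partition, and it has the same value and gradient as $f$ at every balanced point.

By Hoeffding (1963), the mean of $k$ samples drawn without replacement from numbers in $[0,1]$ deviates from its expectation by at least $t$ with probability at most $2e^{-2kt^2}$. So a fixed point is unbalanced with probability at most $2me^{-2kr_0^2/m}$.

Fix the random bits of an algorithm that makes at most $q$ queries, and run it on $f_0$. Its queries and output do not depend on the partition. They are all balanced except with probability at most $2m(q+1)e^{-2kr_0^2/m}$. When they are all balanced, the run on $f$ is identical, so its output satisfies (24).

Averaged over the partition and the random bits, the ratio is therefore at most
$$1-c\rho^{(m)}+\tfrac\varepsilon2+2m(q+1)e^{-2nr_0^2/m^2}.$$
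Some fixed partition gives an expected ratio no larger than this. The bound is less than $1-c\rho^{(m)}+\varepsilon$ unless $q=e^{\Omega(n)}$. ∎
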